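# Online Decoding of Markov Models under Latency and Validity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An online decoder for a Markov model is often required to output a valid path, one that uses no forbidden transition. A single premature label can then force many later errors. We ask how much accuracy this requirement costs, and how much of it is recovered by choosing the latency dynamically instead of fixing a window.

We consider in-order decoding of irreducible aperiodic models with at most $k$ states and a known start state. Suppose that an unconstrained zero-latency decoder has error rate $\varepsilon$. We show that, for sufficiently small $\varepsilon$ and latencies up to $k^2$, the best randomized valid decoder has worst-case error rate $\Theta(k^2\varepsilon/W)$. Here $W=1+L$ for maximum latency $L$, and $W=1+\ell+\sqrt{k\ell}$ for average latency $\ell$. In this worst-case sense, one step of average latency is worth a window of about $\sqrt k$ steps, and no more. The lower bounds hold on data drawn from a hidden Markov model that the decoder knows. The upper bounds use only the transition graph.

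## 1. Introduction

Many sequence labeling problems come with hard constraints on the labels. A field in a document must begin before it ends, and a gene must keep its reading frame. Markov models express such constraints as forbidden transitions. The Viterbi algorithm respects them, but may have to read the whole input first. Choosing each label separately can be done at once, but the result need not be a path of the model (Rabiner, 1989).

Narasimhan, Viola and Shilman (2006) observe that decoding fixed windows can also produce invalid transitions. Their Online Step algorithm decides dynamically how long to wait for each label. It then restarts from the label just emitted, which keeps the output valid. They prove that its stopping rule is 2-competitive, up to an additive constant, for the estimated uncertainty of one label plus $\lambda$ times its latency, provided that the uncertainty decreases with time. Their experiments show a large gain over fixed windows at an average latency of a few steps.

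This suggests two ways of strengthening their results. Can some valid decoder achieve a constant factor for the errors it actually makes over a stream? And how much does a given average latency provably buy, compared with a fixed window?

The closest later work is by Garg and Pichkhadze (2019), who give nearly tight bounds for decoding valid paths with fixed latency. They compare sums of positive rewards, and their algorithms need latency at least the diameter of the model. Their results do not address label errors or average latency. Šrámek et al. (2007) analyze exact online Viterbi decoding. Käll et al. (2005) and Lember and Koloydenko (2010) minimize label errors over valid paths offline. In verification, streams are corrected online to satisfy a finite-state specification (Benedikt et al., 2011; Bloem et al., 2015), with the emphasis on whether bounded correction is possible. We know of no earlier tight bound on the errors caused by validity under either kind of latency constraint.

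In this paper we answer both questions for irreducible aperiodic models with at most $k$ states, a known start state, and labels emitted in order. For error rate plus $\lambda$ times average latency, the worst-case ratio between valid and unconstrained decoders is $\Theta(k^2)$ (Corollary 9). For the second question, put

$$
W=\begin{cases}1+L&\text{for maximum latency }L,\\ 1+\ell+\sqrt{k\ell}&\text{for average latency }\ell.\end{cases}\tag{1}
$$

For $k\ge5$ and $\varepsilon\le k^{-3}$, we construct a model on which a zero-latency decoder has error rate at most $\varepsilon$, while every valid decoder within the latency budget has error rate $\Omega(k^2\varepsilon/W)$ (Theorem 2). Conversely, any zero-latency decoder can be made valid at the cost of a factor $O(1+k^2/W)$ in errors. For maximum latency this uses randomization and holds for all $\varepsilon$ (Theorem 8). The same algorithm covers average latency $\ell<1/k$. For $\ell\ge1/k$ we give a deterministic algorithm, which meets the budget when $\varepsilon\le\ell/(216k^4)$ (Theorem 4).

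## 2. Preliminaries and Notation

Let $S$ be a set of $k\ge2$ states, and let $G$ be the directed graph of allowed transitions. A *path* is a state sequence that follows edges of $G$; states may repeat. Write $N_d(v)$ for the set of states reachable from $v$ in exactly $d$ steps.

Throughout, $G$ is *primitive*, that is, strongly connected and aperiodic. Its *exponent* $\gamma$ is the least number such that $N_d(v)=S$ for all $v$ and all $d\ge\gamma$. Wielandt's (1950) theorem states that $\gamma\le(k-1)^2+1$, so $\gamma\le k^2$.

A decoder knows the start state $x_0$. It reads $n$ inputs one at a time and is told when the last has arrived. It emits labels $z_1,\dots,z_n$ in order, with $z_t$ emitted at a time $T_t\in[t,n]$. The *latency* of this label is $T_t-t$. The decoder is *valid* if $z_0=x_0,z_1,\dots,z_n$ is always a path. It has *maximum latency* $L$ if $T_t-t\le L$ always, as is the case with windows of length $L+1$.

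On a hidden Markov model (HMM) with hidden path $x$, the *error rate* and *average latency* are

$$
\limsup_{n\to\infty}\frac1n\,\mathbb E\,\mathrm{dist}(z,x)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n(T_t-t),
$$

where $\mathrm{dist}$ is Hamming distance.

Our algorithms work by correcting another decoder. A *repair algorithm* is a valid decoder whose input is an arbitrary state sequence $y_1,\dots,y_n$, called the *draft*. We set $y_0=x_0$. The algorithm has *amplification* $R$ if

$$
\mathbb E\,\mathrm{dist}(z,x)\le R\cdot\mathrm{dist}(y,x)
$$

for every draft $y$ and every path $x$ from $x_0$. The expectation is over its own coins. Since $x$ is arbitrary, this guarantee applies both to the hidden path and to the Viterbi path. It therefore also covers conditional random fields with a fixed set of forbidden transitions.

### 2.1. The Viterbi Algorithm on a Short Horizon

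Both of our algorithms use a standard receding-horizon search. Fix a draft $y$, a path $x$ and an integer $H\ge1$. All time intervals are cut off at the ends of the input. A *draft error* is a time $i$ with $y_i\ne x_i$. Let $E$ be the total number of draft errors, and $e_t$ the number in $(t-H,t+2H]$. For any set of times spaced at least $H$ apart,

$$
\sum_t e_t\le3E.\tag{2}
$$

A *continuation* of $v$ at time $t$ is a path $p$ on $[t,t+2H]$ with $p_t=v$. Its *cost* is the number of $i>t$ with $p_i\ne y_i$. Let $\mu_t(v)$ be the least cost. The Viterbi algorithm finds a cheapest continuation.

**Lemma 1.**

*(a) If $t+d>n$ or $x_{t+d}\in N_d(v)$, then $\mu_t(v)$ is at most $d$ plus the number of draft errors in $(t,t+2H]$. This always applies with $d=\gamma$.*

*(b) Let $H\le t\le n-H$, and let $p$ be a cheapest continuation of some state at time $t-H$. If $p$ costs less than $H-e_t$, then $\mu_t(p_t)\le e_t$.*

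*Proof.* For (a), join $x$ in $d$ steps and then follow it. If $t+d>n$, any continuation will do.

For (b), the paths $p$ and $x$ differ at fewer than $H$ times in $(t-H,t+H]$. So they agree at some $i\in(t-H,t]$ and at some $j\in(t,t+H]$. By optimality, $p$ disagrees with $y$ on $(i,j]$ no more often than $x$ does. Following $p$ from $t$ to $j$, and $x$ afterwards, therefore costs at most $e_t$. □

## 3. Latency-Accuracy Tradeoffs for Valid Paths

We first give an example that limits every valid decoder. We then describe two algorithms that match it, one for average latency and one for maximum latency.

### 3.1. Two Cycles

The example is a variant of Wielandt's extremal graph. Let $k\ge5$ and set

$$
m=\lfloor(k-1)/2\rfloor,\qquad \kappa=2m+1,\qquad K=m(m+1).
$$

Then $\kappa\le k$ and $k^2/8\le K\le k^2/4$. Take two disjoint directed cycles $A=(a_0,\dots,a_{m-1})$ and $B=(b_0,\dots,b_m)$. Add the two *switches* $a_0\to b_1$ and $b_0\to a_1$, and call $a_0$ and $b_0$ the *hubs*. This graph has $\kappa$ states and is primitive.

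Give $a_j$ the phase $j/m$ and $b_j$ the phase $j/(m+1)$, modulo 1. A step into a state of $A$ advances the phase by $1/m$. A step into a state of $B$ advances it by $1/(m+1)$. The difference is $1/K$, which gives the following fact.

> (∗) If two paths are at hubs at time $t$ and in the same state at time $s>t$, then the numbers of times in $(t,s]$ that they spend in $A$ are congruent modulo $K$.

A missed switch can thus cost about $k^2$ labels, and a chance to miss one comes about every $k$ steps. Waiting $w$ steps at a hub also holds up the labels behind it, for a total latency of about $w^2$. For $\ell\le k$, an average latency of $\ell$ therefore pays only for $w\approx\sqrt{k\ell}$. The next proof makes this precise for arbitrary decoders.

**Theorem 2.** *Let $k\ge5$ and $0<\varepsilon\le k^{-3}$. Fix a bound $L$ on maximum latency or $\ell$ on average latency, and define $W$ by (1). There is an HMM on the two-cycle graph for which*

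1. *some zero-latency decoder has error rate at most $\varepsilon$, and*
2. *every valid decoder obeying the latency bound has error rate at least $k^2\varepsilon/(768W)$, even if it is randomized and knows the model.*

*Proof.* Put $\eta=1/(6W)$ and $\delta=\varepsilon\kappa\eta/2$, so that $\delta\le1/(2K)$. At each hub the hidden chain takes the switch with probability $\delta$. The uniform distribution is stationary, and we draw $x_0$ from it. Independently at each time, the observation is the name of the state with probability $\eta$, and a blank otherwise.

The zero-latency decoder outputs the state when it is shown. On a blank, it advances its previous label along that label's cycle. An error at time $s$ requires a switch at some step $i\le s$, with blanks at all of $i,\dots,s$. This has probability at most $(2\delta/\kappa)\sum_{j\ge1}(1-\eta)^j\le\varepsilon$.

Now fix a valid decoder. Call $t\in[0,n-K]$ a *fork* if $x_t=a_0$. The expected number of forks is $F=(n-K+1)/\kappa$. Let $w_t=T_{t+1}-t$. We claim that for large $n$,

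$$
\mathbb E\sum_{\text{forks }t}w_t\le3WF.\tag{3}
$$

For maximum latency this is immediate. For average latency, take an integer $q\in[1,m]$. Each of the labels $t+1,\dots,t+q$ has latency at least $w_t-q$, and forks are at least $m$ apart. Hence the left side of (3) is at most $F(q+\kappa\ell/q+o(1))$. Choose $q=\min\{m,\lfloor\sqrt{\kappa\ell}\rfloor+1\}$. Then

$$
q+\kappa\ell/q\le\max\{1+2\sqrt{\kappa\ell},\ \sqrt{\kappa\ell}+3\ell\}<3W,
$$

which proves (3).

Call a fork *blind* if observations $t+1,\dots,t+w_t$ are all blank. The event that $t$ is a fork with $w_t\ge j$ is independent of whether observation $t+j$ is blank. Summing over $j$ and using (3), the expected number of forks that are not blind is at most $3\eta WF=F/2$.

Let $F_1$ be the expected number of blind forks with $z_{t+1}=a_1$, and $F_2$ the expected number of other blind forks. Then $\max\{F_1,F_2\}\ge F/4$.

Condition on $x_0,\dots,x_t$, on the entire pattern of blanks, and on the decoder's coins. These determine whether $t$ is a blind fork and, if it is, the label $z_{t+1}$. The future of $x$ still follows the Markov chain.

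At a blind fork with $z_{t+1}\ne a_1$, that label is therefore wrong with probability at least $1-\delta\ge K\delta/2$. So the expected number of errors is at least $K\delta F_2/2$.

At a blind fork with $z_{t+1}=a_1$, the hidden path lies in $B$ throughout $(t,t+K]$ with probability $\delta(1-\delta)^{m-1}\ge\delta/2$. All $K$ labels in this interval are then wrong. Indeed, $z_t$ is a hub by validity. If $z_s=x_s$ for some $s$ in the interval, then $z$ spends between 1 and $K-1$ times of $(t,s]$ in $A$, while $x$ spends none. This contradicts (∗). Such intervals are disjoint for different forks, so the expected number of errors is also at least $K\delta F_1/2$.

The error rate is thus at least

$$
\frac{K\delta}{8\kappa}=\frac{K\varepsilon}{96W}\ge\frac{k^2\varepsilon}{768W}.\qquad\square
$$

The bound does not depend on zero emission probabilities. Replace each observation, with a small probability $\xi$, by a uniformly random symbol. Part 2 still holds, because a randomized decoder could add this noise itself. The error rate in part 1 grows by at most $\xi/\eta$.

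Nor does it matter much whether errors are measured against $x$ or, as in Narasimhan et al. (2006), against the Viterbi path. Consider a gap between revealed states that has at most $1/\delta$ steps and no switch. The true transitions have probability at least $(1-\delta)^{1/\delta}>\delta$, and every competing path contains a switch. So Viterbi is correct on this gap. A given time lies inside a gap containing a switch with probability at most $2\varepsilon$, and inside a gap longer than $1/\delta$ with probability $o(\varepsilon)$ as $\varepsilon\to0$. For small $\varepsilon$, the decoders in part 2 therefore disagree with Viterbi at rate at least $(k^2/(768W)-3)\varepsilon$.

### 3.2. Variable Lookahead

In the example, the expensive decisions are at the hubs, and these are far apart. We now show that expensive decisions are rare along every path of every primitive graph.

For an edge $u\to v$ we have $N_d(v)\subseteq N_{d+1}(u)$. Once equality holds, it holds for all larger $d$. Define the *recovery time* of the edge by

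$$
D(u,v)=\min\{d\ge0:N_d(v)=N_{d+1}(u)\}\le\gamma.
$$

After this many further steps, having chosen the edge no longer restricts where we can be. A single recovery time can be quadratic in $k$, but the long-run average is at most linear.

**Lemma 3.** *Every path $z_0,\dots,z_n$ satisfies $\sum_{i=1}^nD(z_{i-1},z_i)\le k(n+\gamma)$.*

*Proof.* Let $\Psi(v)=\sum_{d=0}^{\gamma-1}|N_d(v)|$, which lies in $[0,k\gamma]$. The inclusion $N_d(v)\subseteq N_{d+1}(u)$ is strict for each $d<D(u,v)$. Hence

$$
D(u,v)\le\sum_{d=0}^{\gamma-1}\bigl(|N_{d+1}(u)|-|N_d(v)|\bigr)=\Psi(u)-\Psi(v)+k-1.
$$

Sum this along the path. □

The algorithm in Figure 1 copies the draft. Before committing to an edge, it checks that the draft stays valid for a time proportional to the recovery time of that edge. If the check fails, it searches until the draft can be followed again.

```
Parameters: R ≥ 1 and H = 3γ.
t is the number of labels emitted so far. Start in COPY.
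All reads are cut off at the end of the input.

COPY:
  read y[t+1]
  if z[t] → y[t+1] is not an edge, go to SEARCH
  w ← floor( D(z[t], y[t+1]) / R )
  read up to y[t+1+w]
  if z[t], y[t+1], ..., y[t+1+w] is not a path, go to SEARCH
  emit y[t+1] and repeat COPY

SEARCH:
  read up to y[t+2H]
  p ← a cheapest continuation of z[t] at time t
  if p has cost 0, go to COPY
  if the input has ended, emit all remaining labels of p and stop
  emit the next H labels of p and repeat SEARCH
```

*Figure 1.* The Variable Lookahead algorithm.

**Theorem 4.** *For every primitive $G$ and every $R\ge1$, the algorithm in Figure 1 is valid and has amplification $3R+4$. On a draft at distance $E$ from a path starting at $x_0$, its total latency is at most*

$$
\min\Bigl\{\frac{k\gamma}{R^2},\frac{\gamma}{R}\Bigr\}(n+\gamma)+108\gamma^2E.
$$

*Consequently, if $\ell\ge1/k$ and some zero-latency decoder has error rate $\varepsilon\le\ell/(216k^4)$, then some valid decoder has average latency at most $\ell$ and error rate $O(1+k^2/W)\,\varepsilon$, where $W=1+\ell+\sqrt{k\ell}$.*

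*Proof.* Validity is clear. Call the labels emitted by one search a *block*. Since $w\le\gamma$, a failed check is always followed by a block. For the same reason, a search of cost 0 is followed by at least $H$ copied labels, unless the input ends first.

We claim that a block emitted after $z_t$ satisfies

$$
1\le\mu_t(z_t)\le(R+1)e_t.\tag{4}
$$

The first inequality holds by construction. If $e_t\ge\gamma$, the second follows from Lemma 1(a). So assume $e_t<\gamma$.

Suppose first that $z_t$ ended another block. By Lemma 1(a), the continuation used for that block cost at most $\gamma+e_t<H-e_t$. Lemma 1(b) then gives $\mu_t(z_t)\le e_t$.

Otherwise the last $\min\{t,H\}$ labels were copied. Let $a\le t$ be the last time with $z_a=x_a$. Since $e_t<H$, we have $a>t-H$. Thus labels $a+1,\dots,t$ were all copied, and all are draft errors. If $a=t$, following $x$ proves (4).

If $a<t$, let $w_i$ be the lookahead used for label $i$, and put $b=\max_{a<i\le t}(i+w_i)\le t+\gamma$. We have $b<n$, since otherwise the rest of the draft would be a path and no search would occur. The successful checks show that $y_t,\dots,y_b$ is a path. If it meets $x$, we can follow it to the meeting point and then follow $x$, at cost at most $e_t$.

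If it does not meet $x$, every time in $(a,b]$ is a draft error. For each $i\in(a,t]$ we then have

$$
D(z_{i-1},z_i)<R(w_i+1)\le R(b-a)\le Re_t.
$$

With $d=\lfloor Re_t\rfloor$, it follows that

$$
N_d(z_t)=N_{d+1}(z_{t-1})=\dots=N_{d+t-a}(x_a).
$$

The last set contains $x_{t+d}$ whenever $t+d\le n$. Lemma 1(a) gives $\mu_t(z_t)\le d+e_t$, which completes the proof of (4).

The output differs from the draft only in blocks, and blocks start at least $H$ apart. By (2) and (4), there are at most $3E$ blocks, and $\mathrm{dist}(z,y)\le3(R+1)E$. Hence $\mathrm{dist}(z,x)\le(3R+4)E$.

We turn to latency. A read up to position $t+j$, made when $t$ labels have been emitted, delays the following labels by at most $j(j-1)/2$ in total. The latency of a label is the largest delay that any read imposes on it. Failed checks can be ignored, since the next search reads at least as far.

Each search emits a block or directly follows one, so there are at most $6E$ searches. They contribute at most $6E\cdot2H^2=108\gamma^2E$. By Lemma 3, the successful checks contribute at most

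$$
\sum_i\frac{w_i(w_i+1)}2\le\sum_iw_i^2\le\frac{\gamma}{R^2}\sum_{i=1}^nD(z_{i-1},z_i)\le\frac{k\gamma}{R^2}(n+\gamma).
$$

They also delay each single label by at most $\gamma/R$. This proves the latency bound.

For the last statement, take $R=\max\{1,\ 2k^2/\max(\ell,\sqrt{k\ell})\}$. Since $\gamma\le k^2$, each of the two terms in the latency bound contributes at most $\ell/2$ to the average. Since $\ell\ge1/k$, we have $\max(\ell,\sqrt{k\ell})\ge W/3$, and so $R\le1+6k^2/W$. □

Theorem 2 shows that this tradeoff is optimal on one family of graphs. On error-free drafts, the waiting rule is optimal up to constants on every graph and at every label, except near the end of the input.

**Proposition 5.** *Let a possibly randomized repair algorithm for $G$ have amplification $R\ge1$. On every draft that is a path from $x_0$, its expected latency at each label $t\le n-\gamma$ is at least half that of Figure 1 with parameter $2R$.*

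*Proof.* Let $w_i=\lfloor D(y_{i-1},y_i)/(2R)\rfloor$. Figure 1 emits label $t$ at time $\max_{i\le t}(i+w_i)$. Since labels are emitted in order, it suffices to show that the other algorithm has $\pi=\Pr(T_i<i+w_i)\le1/2$ for each $i\le t$.

We may assume $w_i\ge1$. Write $D=D(y_{i-1},y_i)$. There is a path $x$ that agrees with $y$ up to time $i-1$ and lies outside $N_{D-1}(y_i)$ at time $i+D-1$. Every path through $y_i$ at time $i$ differs from $x$ at all $D$ times $i,\dots,i+D-1$.

Let $y'$ equal $y$ before time $i+w_i$, and $x$ from then on. Then $\mathrm{dist}(y',x)\le w_i$. On input $y$ the algorithm must output $y$. On input $y'$ it therefore outputs $z_i=y_i$ with probability at least $\pi$. Hence $\pi D\le Rw_i\le D/2$. □

### 3.3. Fixed Lookahead

After an error, the previous algorithm waits until it can see where to rejoin the draft. With a small maximum latency it must instead catch a moving target whose future is unknown.

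This requires randomization. On the two-cycle graph with $x_0=b_0$, no deterministic repair algorithm with $L+m+1<K/2$ has finite amplification. To see this, let the draft go around $B$ for $L+1$ steps, which forces $z_1=b_1$, and let it equal $x$ afterwards. Let $\Delta(t)$ be the time $x$ spends in $A$ during $(0,t]$, minus the time $z$ spends there, with $\Delta(t)=0$ for $t\le0$. When $x$ is at a hub at time $t$, the value $\Delta(t-L)$ is already determined. Send $x$ around $A$ if $\Delta(t-L)<K/2$, and around $B$ otherwise.

Then $\Delta(1)=1$. During a lap of $A$, the value of $\Delta$ cannot fall and stays below $K$. During a lap of $B$, it cannot rise and stays above 0. By (∗), every label is wrong, although the draft has at most $L+1$ errors.

#### 3.3.1. Catching a Path

We will replay the target's path with a lag, and reduce the lag by skipping loops of one fixed length. A *loop* is a stretch $y_i,\dots,y_j$ with $i<j$ and $y_i=y_j$. Its length is $j-i$. Loops are *disjoint* if they share no step.

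Setting up the lag takes about $\gamma$ steps. We compensate by showing that when $\gamma$ is large, few loop lengths matter. Put

$$
\Gamma=\max\{\gamma,k\},\qquad h=\lceil k^2/\Gamma\rceil\le k.
$$

Let $\Lambda$ consist of the integers in $[1,2k]$ that are either at most $2h$, or the length of a closed path through at least $h$ distinct states.

Bounding the exponent through cycle lengths is classical (Dulmage & Mendelsohn, 1964). The sumset growth argument below is due to Erdős and Heilbronn (1964) and Olson (1975); we prove the form that we need.

**Lemma 6.** *(a) Every path of $2k$ steps contains disjoint loops, with lengths in $\Lambda$, of total length at least $k/4$. (b) $|\Lambda|=O(k^2/\Gamma)$.*

*Proof.* (a) A path of $s$ steps on at most $q$ states contains disjoint loops of total length more than $s-q$. To find them, jump from the current state to its last occurrence, take one step, and repeat. At most $q-1$ single steps are taken.

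Our path therefore contains disjoint loops of total length more than $k$. A loop whose length is not in $\Lambda$ has more than $2h$ steps and fewer than $h$ states. Cover at least half of it by disjoint pieces of $2h$ steps, and apply the same observation to each piece. This retains at least a quarter of its length, in loops of length at most $2h$.

(b) Let $r\le2k$ count the lengths of the second kind. Since $h\le2k^2/\Gamma$, it suffices to bound $r$, and we may assume $r\ge1$. Choose a witnessing closed path for each such length. Some state $v$ lies on at least $rh/k$ of them.

By repeating a cycle, choose a closed path through $v$ of length $M\in(k,2k]$. Let $C\subseteq\mathbb Z_M$ be the set of residues of lengths of closed paths with at most $2k$ steps. Then $0\in C$ and $|C|\ge r/2$. By aperiodicity, $C$ generates $\mathbb Z_M$.

For nonempty $X\subseteq\mathbb Z_M$ with $|X|\le M/2$, put $\sigma(s)=|(X+s)\setminus X|$. We claim that

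$$
\max_{c\in C}\sigma(c)\ge\min\{|X|,|C|\}/14.\tag{5}
$$

Let $i=\lfloor2|X|/|C|\rfloor$, and let $Y$ be the ball of radius $3i+1$ about 0 in the Cayley graph with generators $\pm C$. If $Y\ne\mathbb Z_M$, the points at distances $0,3,\dots,3i$ along a geodesic give $i+1$ disjoint translates of $C$ inside $Y$. In either case $|Y|\ge2|X|$. Since $\sum_s|(X+s)\cap X|=|X|^2$, some $s\in Y$ has $\sigma(s)\ge|X|/2$. Now $\sigma$ is even and subadditive, and $3i+1\le7\max\{1,|X|/|C|\}$. This gives (5).

Let $X_j$ be the set of residues of lengths of closed paths through $v$ with at most $2k+4kj$ steps. Then $|X_0|\ge rh/(2k)\ge rk/(2\Gamma)$.

For $c\in C$, we can travel from $v$ to a closed path representing $c$ and back, in some number $g\le2k$ of steps. We may either traverse that closed path or omit it. Hence

$$
X_{j+1}\supseteq(X_j+g)\cup(X_j+g+c).
$$

By (5), as long as $|X_j|\le M/2$ we have

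$$
|X_{j+1}|\ge|X_j|+\min\{|X_j|,r/2\}/14.
$$

So $|X_J|>M/2$ for some $J=O(1+\log(\Gamma/k)+k/r)$, and then $X_J+X_J=\mathbb Z_M$. Adding copies of the closed path of length $M$, we obtain closed paths through $v$ of every length at least $4k+8kJ$. Thus $\Gamma\le6k+8kJ$, that is,

$$
\Gamma/k=O(1+\log(\Gamma/k)+k/r).
$$

The logarithm can be absorbed into the left side. As $r\le2k$, we get $\Gamma/k=O(k/r)$. □

**Lemma 7.** *There are an integer $P=O(k^2)$ and a randomized zero-latency procedure with the following property. Given any state $z_0$ and any path $y_0,\dots,y_P$, fixed in advance and revealed online, it outputs a path from $z_0$ with $\Pr(z_P=y_P)\ge1/16$.*

*Proof.* Let $P$ be the least multiple of $2k$ with $P\ge80\Gamma|\Lambda|$. By Lemma 6(b), $P=O(k^2)$. Divide time into periods of $2k$ steps. At the end of each period, use a fixed rule to mark the loops given by Lemma 6(a). In total they cover at least $P/8$ steps.

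Choose one of the $P$ steps uniformly at random, in the manner of Alon et al. (1999). Move arbitrarily until its period ends, at time $t_0$. If the chosen step is unmarked, continue arbitrarily. Otherwise let $c$ be the length of its loop, and let $d\le3\Gamma$ be the least multiple of $c$ that is at least $\gamma$. Travel from $z_{t_0}$ to the state $y_{t_0}$ in exactly $d$ steps.

From then on, at time $t$ we are in a state $y_i$ whose lag $t-i$ is a multiple of $c$. If the lag is positive, $y_{i+c}$ has already been seen. As long as the lag is positive and $y_{i+c}=y_i$, replace $i$ by $i+c$. Then step to $y_{i+1}$. Once the lag is zero, this simply copies $y$.

Suppose the periods after $t_0$ contain at least $d/c$ marked loops of length $c$. The procedure always skips the earliest available loop. By induction, its $j$th skipped loop ends no later than the $j$th marked one. After $d/c$ skips we have $t=i\le P$, and so $z_P=y_P$.

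For each $c$, the marked loops of length $c$ for which this supposition fails cover at most $2k+d\le5\Gamma$ steps. Indeed, they cover at most $2k$ steps in the first period containing one, and fewer than $d$ afterwards. Over all $c\in\Lambda$ this is at most $P/16$ steps. At least $P/16$ of the choices therefore succeed. □

#### 3.3.2. Online Repair

A *break* of a state sequence is a step that is not an edge of $G$. The algorithm has two stages. The first uses the lookahead to remove most breaks from the draft. The second uses Lemma 7 to recover from the remaining ones.

**Theorem 8.** *For every primitive $G$ and every integer $L\ge0$, there is a randomized repair algorithm with maximum latency $L$ and amplification $O(1+k^2/(L+1))$.*

*Proof.* The first stage produces, with maximum latency $L$, a sequence $y'$ from $x_0$ with $\nu$ breaks, such that

$$
\mathrm{dist}(y',y)\le3E,\qquad \nu\le24E/(L+1).\tag{6}
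$$

For $L=0$, take $y'=y$, since each draft error causes at most two breaks.

For $L\ge1$, let $H=\lceil L/2\rceil$. At each $t=0,H,2H,\dots$, choose a cheapest continuation of $y'_t$ if its cost is at most $H/2$. Otherwise *restart*, choosing a cheapest continuation over all states. Emit its next $H$ labels, or all remaining labels if the input has ended. The latency is at most $2H-1\le L$.

The chosen continuation costs at most the larger of $H/2$ and the number of draft errors in $(t,t+2H]$. If $e_t\ge H/2$, its cost is therefore at most $e_t$.

If $e_t<H/2$, then $\mu_t(y'_t)\le e_t$ and there is no restart. For $t=0$, this holds because we can follow $x$. For $t>0$, the previous continuation cost at most $H/2<H-e_t$, so Lemma 1(b) applies.

Thus every chosen continuation costs at most $e_t$, and a break can occur only at a restart, where $e_t\ge H/2$. Since $H\ge(L+1)/4$, inequality (2) gives (6).

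The second stage adds no latency. It copies $y'_{t+1}$ if $z_t\to y'_{t+1}$ is an edge. Otherwise it makes an *attempt*, running Lemma 7 for $P$ steps with fresh coins. If it sees a break during the attempt, it finishes the attempt along arbitrary edges.

If $\nu=0$, there are no attempts. Otherwise at most $\nu$ attempts contain a break, and at most one is cut short by the end of the input. Call the others *clean*. Conditionally on the past, a clean attempt ends in agreement with $y'$ with probability at least $1/16$.

An attempt that begins with $z_t=y'_t$ contains a break. This applies to the first attempt and to the first attempt after each success. So at most $\nu$ clean attempts succeed, and the expected number of clean attempts is at most $16\nu$. There are thus at most $18\nu$ attempts in expectation, and

$$
\mathbb E\,\mathrm{dist}(z,x)\le E+3E+18P\nu=O\Bigl(1+\frac{k^2}{L+1}\Bigr)E.\qquad\square
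$$

We can now return to the objective of Narasimhan et al. (2006), with actual errors in place of estimated uncertainty.

**Corollary 9.** *Fix $\lambda>0$ and $k\ge5$. Define the cost of a decoder as its error rate plus $\lambda$ times its average latency. Over HMMs with at most $k$ states and a primitive transition graph, the worst ratio of the optimal valid cost to the optimal unconstrained cost is $\Theta(k^2)$, with constants independent of $\lambda$.*

*Proof.* Theorem 8 with $L=0$ makes any decoder valid without adding latency, and multiplies its error rate by $O(k^2)$.

For the lower bound, apply Theorem 2 with $\ell=1/k$ and $\varepsilon=k^{-3}\min\{1,\lambda\}$. Then $W\le3$, and the unconstrained cost is at most $\varepsilon$. A valid decoder with average latency above $1/k$ costs at least $\lambda/k\ge k^2\varepsilon$. Any other valid decoder has error rate at least $k^2\varepsilon/2304$. □

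## 4. Conclusions

The factor 2 that Narasimhan et al. (2006) prove for the estimated uncertainty of one label cannot be extended to actual errors over a stream, measured against unconstrained decoders. For valid decoders the correct worst-case factor is $\Theta(k^2)$. Dynamic latency nevertheless gives a provable gain over fixed windows. At small error rates, an average latency of $\ell$ gives the same worst-case guarantee, up to constants, as a maximum latency of $\ell+\sqrt{k\ell}$.

One gap remains. Theorem 4 spends $O(\gamma^2)$ extra latency per draft error, which is why our upper bound for average latency needs a small error rate. We do not know whether the same amplification is possible when the average latency must stay below $\ell$ on every draft.
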